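# Multi-Plane Encirclement of a 3D Target: When Phase Separation on Boundedly Many Radii Beats Clearance 1/n

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ robots that circle a target at a common angular speed, each on its own assigned plane through the target. We study the steady-state clearance obtainable by choosing the phases, using at most $L$ orbit radii. Here $L$ is an absolute constant, and one radius suffices when the plane normals lie within a small absolute angle of one direction. On a single plane the best clearance has order $1/n$. We characterize the plane assignments for which it is polynomially larger. Let $B$ be the minimum, over subteams $S$, of $2\pi/|S|$ plus the area of the spherical convex hull of their normals. The clearance is at most $2LB$. Conversely, if $B\ge n^{-1+\eta}$ and $n$ is large, it can be made at least $n^{-1+c\eta^2}$. For evenly spread or uniformly random planes we obtain $n^{-3/4-o(1)}$. In the evenly spread case each robot needs only its own plane, a common clock and frame, and a lower bound on the angle between normals. No rule of this kind that ignores the lower bound gives a polynomial improvement at all scales.

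## 1 Introduction

Making a team of robots revolve around a target is a basic task in formation control, with uses in escorting, entrapment and observation from several viewpoints. As the team grows, so does the difficulty of keeping its members apart.

Most of the theory concerns one circle. Sepulchre et al. (2007) stabilize evenly spaced circular formations. Franchi et al. (2016) give decentralized controllers for a target moving in 3D, with an encirclement plane prescribed by the task. They prevent collisions through *radial separation* and *phase separation*, and their robots do not know the team size $n$. The resulting clearance has order $1/n$, in units of the encirclement radius. They propose encirclement on multiple planes as future work.

Other geometries have since been considered. Cavalheiro and Guerreiro (2026) distribute a swarm over a sphere around the target, and Singh et al. (2026) use barrier functions for robots on different orbits. In satellite constellation design, Arnas and Linares (2021) choose planes and phases together, obtaining clearance of order $1/n$ along a given relative trajectory. When the planes are imposed, choosing phases greedily also gives order $1/n$. We know of no polynomially better guarantee in that setting.

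Related questions arise in incidence geometry. In the minimal distance problem of Cohen et al. (2025), each of $n$ points lies on its own line and must be far from the other lines. Logunov and Zakharov (2025) obtained a polynomial improvement there by iterating a small gain self-similarly. Hunter et al. (2026) brought in the digit construction of Ruzsa (1984), and Pohoata (2026) determined the sharp exponent. We borrow the ideas of iteration and of digits. Those works design the whole configuration, whereas here two of the three parameters of every orbit are given.

In this paper we ask how much phase separation can achieve on assigned planes. All results concern steady motion at a common angular speed, on at most an absolute number $L$ of radii. The contributions are:

- a necessary and sufficient condition for clearance polynomially larger than $1/n$: the only obstruction is a group of $n^{1-o(1)}$ normals in a convex set of area at most $n^{-1+o(1)}$ (Theorem 1);
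- a rule without negotiation that keeps two robots $\vartheta^{3/2+o(1)}$ apart whenever their normals differ by at least a known angle $\vartheta$ (Theorem 2);
- clearance $n^{-3/4-o(1)}$ for independent random normals with bounded density (Corollary 1);
- a proof that no rule of this kind that is independent of $\vartheta$ guarantees $\vartheta^{\beta}$ for all small $\vartheta$, for any $\beta<2$ (Theorem 3).

The results are asymptotic and their constants are large. We do not claim that the exponents in Theorems 1 and 2 are optimal.

Section 2 formulates three versions of the problem. Section 3 develops necessary and sufficient conditions for a safe distance. Section 4 treats the three versions, and Section 5 concludes.

## 2 Problem Formulation

The main symbols are listed in Table 1.

| Symbol | Meaning |
|---|---|
| $u_i$, $a_i$ | assigned unit normal of robot $i$, and its image in a planar chart |
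| $\rho_i$, $\zeta_i$ | radius and phase lag of robot $i$ |
| $d_L$ | best clearance with at most $L$ radii |
| $B$ | concentration bound (2) |
| $\Delta(a,a',a'')$ | signed area of a spherical triangle |
| $\delta$ | required phase margin |
| $T_o(S)$ | shortest range of lags that accommodates the team $S$ |

*Table 1. Main symbols.*

We work in a frame attached to the target, and normalize the nominal radius and the angular speed to 1. Robot $i$ is assigned a unit normal $u_i$, which specifies its plane and its sense of rotation. Fix a rotation $R_i$ taking $u_0=(0,0,1)^T$ to $u_i$. At steady state,

$$p_i(t)=\rho_i\,R_i\,\big(\cos(t-\zeta_i),\ \sin(t-\zeta_i),\ 0\big)^T. \tag{1}$$

**Problem (Encirclement on Assigned Planes).** Choose lags $\zeta_i$ and radii $\rho_i\in[1,2]$, the radii taking at most $L$ distinct values, so as to maximize the *clearance* $\min_{i\ne j}\min_t\|p_i(t)-p_j(t)\|$.

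Let $d_L$ be the supremum of the clearance. We distinguish three versions according to the available information.

*Version 1.* All the normals are known when the lags and radii are chosen.

*Version 2.* Each robot reads its lag and radius from a common table indexed by its own normal. The table may depend on a known lower bound $\vartheta$ for the angle between normals.

*Version 3.* As in Version 2, but one table must serve all values of $\vartheta$.

For evenly spread normals, $\vartheta$ has order $n^{-1/2}$. The last two versions then differ in whether the robots know the approximate team size.

The quantity governing Version 1 is

$$B=\min_S\left(\operatorname{area}\operatorname{conv}\{u_i:i\in S\}+\frac{2\pi}{|S|}\right). \tag{2}$$

The minimum is over nonempty subteams whose normals lie in an open hemisphere. Both the hull and the area are spherical.

## 3 Maintaining a Safe Distance Across Planes

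Represent a normal in the open upper hemisphere by the point $a\in\mathbb R^2$ for which it is parallel to $(a,1)$. Great-circle arcs become segments, and spherical area has density

$$g(a)=(1+|a|^2)^{-3/2}.$$

We have $g\le1$ and $|\nabla g|\le 1$ everywhere, and $g\ge 1/2$ for $|a|\le1/2$. For sets in this chart, "area" means Euclidean area.

Let $\Delta(a,a',a'')$ be the integral of $g$ over the oriented triangle with these vertices. It is alternating, and for every point $o$,

$$\Delta(a,a',a'')=\Delta(o,a,a')+\Delta(o,a',a'')+\Delta(o,a'',a). \tag{3}$$

We take $R_i$ to be the rotation about $u_0\times u_i$ carrying $u_0$ to $u_i$. We also write $(x,y)\wedge(x',y')=xy'-yx'$.

### 3.1 A Necessary Condition

The distance between two circular orbits of equal period is classical (Speckman et al. 1990). We need it in the following form.

**Lemma 1.** Suppose robots $i,j$ have radius 1 and normals in the open upper hemisphere, at angle $\alpha$. Then

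$$\min_t\|p_i-p_j\|=2\cos\frac\alpha2\,\left|\sin\frac{W_{ij}}2\right|,\qquad W_{ij}=\zeta_j-\zeta_i+\Delta(0,a_i,a_j).$$

*Proof.* Let $R$ be the rotation about $u_i\times u_j$ taking $u_i$ to $u_j$. The rotations $R_i$, $R$ and $R_j^{-1}$ perform parallel transport along the sides of the triangle $u_0u_iu_j$. By Gauss–Bonnet, $R_j^{-1}RR_i$ is the rotation about $u_0$ by $\Delta(0,a_i,a_j)$.

Hence the phases $\psi_i,\psi_j$, measured from a common point of the two circles, satisfy $\psi_i-\psi_j=W_{ij}$. Moreover,

$$p_i\cdot p_j=\cos\psi_i\cos\psi_j+\cos\alpha\sin\psi_i\sin\psi_j=\cos^2\frac\alpha2\cos W_{ij}+\sin^2\frac\alpha2\cos(\psi_i+\psi_j).$$

The last cosine reaches 1, which gives the formula. ∎

We call $W_{ij}$ the *offset*. By (3), for any two points $o,o'$,

$$\zeta_i=\xi_i-\Delta(o,o',a_i)\quad\Longrightarrow\quad \zeta_j-\zeta_i+\Delta(o,a_i,a_j)=\xi_j-\xi_i+\Delta(o',a_i,a_j). \tag{4}$$

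Thus lags can be expressed relative to any *base point* without changing the offsets.

**Proposition 1 (Concentration Bound).** For every $L$ and all normals, $d_L\le 2LB$.

*Proof.* Let $S$ attain (2). If $|S|\le L$, then $2LB\ge4\pi$ and the claim is trivial. Otherwise, at least $\max(2,|S|/L)$ members of $S$ share a radius.

Rotate the normals of $S$ into the upper hemisphere and choose a base point in their hull. Two robots with the shared radius have lags, relative to this point, within $2\pi L/|S|$ of each other modulo $2\pi$. Their offset is therefore within $LB$ of $2\pi\mathbb Z$. Apply Lemma 1, recalling that the radius is at most 2. ∎

### 3.2 Sufficient Conditions

Fix a margin $\delta>0$. A *schedule* for a team $S$, with base point $o$, is a choice of real lags such that

$$|\zeta_j-\zeta_i+\Delta(o,a_i,a_j)|\ge\delta\qquad(i\ne j). \tag{5}$$

Let $T_o(S)$ be the least length of an interval containing a schedule. Restricting a schedule, or adding a constant to it, gives a schedule.

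Throughout Section 3 the team may be infinite, and some specified pairs may be exempt from (5). This will be used in Version 2. When finite, $T_o(S)$ is still attained, by compactness.

**Lemma 2 (Stacking).** Partition $S$ into $S_1,\dots,S_k$. If a convex set of area $s$ contains all the points $a_i$ and the base points $o,o_1,\dots,o_k$, then

$$T_o(S)\le\sum_{v}T_{o_v}(S_v)+k(3s+\delta).$$

*Proof.* By (4), moving a base point to $o$ lengthens a schedule by at most $2s$. Place the resulting schedules in consecutive intervals with gaps $s+\delta$. Since $|\Delta(o,a_i,a_j)|\le s$, condition (5) holds between different parts. ∎

Stacking alone cannot beat $1/n$. The next lemma lets different parts share a range of lags.

**Lemma 3 (Blocks).** Divide a rectangle $K$ of area $s$ into $N\times N$ equal cells. Let $o\in K$, and suppose $b=s/N\ge\delta$. Partition $S$ into parts $S_v$, each lying in a cell that also contains a point $c_v$, with $T_{c_v}(S_v)\le b$. Suppose that numbers $y_v$ in an interval of length $Y$ satisfy

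$$|y_w-y_v+\Delta(o,c_v,c_w)|\ge4b\qquad(v\ne w). \tag{6}$$

Then $T_o(S)\le Y+3b$.

*Proof.* A triangle in $K$ with two vertices in one cell has area at most $b$. Take a schedule $\xi_i\in[0,b]$ for each $S_v$, with base point $c_v$, and set

$$\zeta_i=y_v+\xi_i-\Delta(o,c_v,a_i)\qquad(i\in S_v).$$

These lags lie in an interval of length $Y+3b$. Offsets within a part are unchanged, by (4). For $i\in S_v$ and $j\in S_w$ with $v\neq w$, identity (3) shows that the offset is

$$\big[y_w-y_v+\Delta(o,c_v,c_w)\big]+(\xi_j-\xi_i)+\Delta(c_v,a_i,a_j)+\Delta(c_v,a_j,c_w).$$

Its absolute value is at least $4b-3b\ge\delta$. ∎

### 3.3 Nested Squares

We now construct numbers satisfying (6) for all cells of a square. The first step uses digits in the manner of Ruzsa (1984). Its seed is the anisotropic quadratic form over $\mathbb F_2$, which underlies the classical ovoid of the symplectic quadrangle of order two.

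**Lemma 4.** Let $M$ be a power of two. There is a set $P_M\subset\{0,\dots,M-1\}^2\times\mathbb Z/M^2\mathbb Z$, with $M$ elements $(v,z)$ for each $v$, such that distinct elements satisfy

$$z'-z+v\wedge v'\not\equiv0\pmod{M^2}. \tag{7}$$

*Proof.* Let $P_1$ be a single point, and put $G(\sigma)=\sigma_1^2+\sigma_1\sigma_2+\sigma_2^2$. Let $P_{2M}$ consist of

$$\big(\sigma+2v,\ \ G(\sigma)+2j-2\,\sigma\wedge v+4z\big),\qquad \sigma\in\{0,1\}^2,\quad j\in\{0,1\},\quad (v,z)\in P_M.$$

For two such elements with $\sigma\ne\sigma'$, the expression in (7) is congruent to $G(\sigma+\sigma')\equiv1$ modulo 2. For $\sigma=\sigma'$ it equals

$$2(j'-j)+4(z'-z+v\wedge v').$$

This vanishes modulo $4M^2$ only if $j=j'$ and $(v,z)=(v',z')$. In particular, the listed elements are distinct. ∎

The planes cannot be moved to this set. Instead we cover all planes by translates of a projective image of it.

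**Lemma 5.** For $N\ge2$, divide $[-\frac12,\frac12]^2$ into $N\times N$ equal cells. Their centers $c$ can be given numbers $y_c$, in an interval of length $O(\sqrt N\ln N)$, such that

$$|y_{c'}-y_c+c\wedge c'|\ge20/N\qquad(c\ne c').$$

*Proof.* For bounded $N$, use distinct multiples of 50. For large $N$, let $M$ be the largest power of two with $100M^2\le N$.

Replace each $(x,y,z)\in P_M$ by $(x+M,y,z-My)$, which preserves (7). Represent the third coordinate in $[M^2,2M^2)$, and keep the elements whose first two coordinates are coprime. Coprime pairs have density $6/\pi^2$, so at least $M^3/2$ elements remain. To each remaining $(x,y,z)$ associate

$$q=\frac{M}{z}(x,y)\in[0,2]^2,\qquad \xi=-\frac{M^2}{z}\in[-1,0].$$

For distinct elements,

$$|\xi'-\xi+q\wedge q'|=\frac{M^2\,|z'-z+xy'-yx'|}{zz'}\ge\frac1{4M^2}\ge\frac{25}N. \tag{8}$$

The points $q$ are also separated. If $(x,y)=(x',y')$, their first coordinates differ by at least $1/(4M^2)$. Otherwise coprimality gives $|y/x-y'/x'|\ge1/(4M^2)$. These slopes lie in $[0,1]$ and the first coordinates of $q,q'$ exceed $1/2$, so the slopes differ by at most $4\|q-q'\|_\infty$. In both cases, $\|q-q'\|_\infty\ge1/N$.

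Choose $\tau$ uniformly in $[-3,3]^2$. Say that $q$ *captures* a center $c$ if $c-\tau-q\in[0,1/N)^2$. Each $q$ captures at most one center. For a given center, the capture events for different $q$ are disjoint. It is therefore captured with probability at least $M^3/(72N^2)$, which has order $N^{-1/2}$.

Give a captured center the number $y_c=\xi-\tau\wedge q$, so that $|y_c|\le13$. For two captured centers,

$$y_{c'}-y_c+(q+\tau)\wedge(q'+\tau)=\xi'-\xi+q\wedge q'.$$

Replacing $q+\tau$ and $q'+\tau$ by $c$ and $c'$ changes the left side by at most $3/N$. By (8), the required inequality holds for this pair.

By a union bound, some $O(\sqrt N\ln N)$ translations capture all $N^2$ centers. Assign each center to the first translation that captures it, and add $50r$ to the numbers coming from the $r$-th translation. This separates centers assigned to different translations. ∎

Apply this to a square of side $\ell\le1/N$ and center $o$, contained in $|a|\le1/2$. For cell centers $c,c'$,

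$$\left|\Delta(o,c,c')-\tfrac12g(o)\,(c-o)\wedge(c'-o)\right|\le\ell^3\le b=\ell^2/N.$$

After multiplication by $g(o)\ell^2/2\ge\ell^2/4$, the numbers of Lemma 5 therefore satisfy (6). Put $F(N)=\lceil C_0\sqrt N\ln N\rceil$, with $C_0$ a large absolute constant. Taking centers as base points, Lemma 3 gives

$$\delta\le\ell^2/N\ \text{ and }\ T\le\ell^2/N\text{ in every cell}\quad\Longrightarrow\quad T\le\ell^2F(N)\text{ in the square}. \tag{9}$$

Fix an integer $N_*\ge10$ such that $F(N)\le N^{2/3}$ for all $N\ge N_*$. Let $Q$ be the square of side $\ell_0=1/N_*$ centered at 0.

**Proposition 2 (Nested Squares).** For every integer $N\ge2$, the square $Q$ can be partitioned into equal squares of side $\theta$, where $N^{-2-o(1)}\le\theta\le N^{-2}$, with the following property. Let $S$ be a team in $Q$, and let $\delta\le N\theta^2$. If the part of $S$ in each small square has $T\le N\theta^2$, with the center as base point, then $T_0(S)\le1$.

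*Proof.* Iterate $F$ starting from $N$, and stop at the first value not exceeding $N_*$. List the values in reverse order as $N_0,\dots,N_k=N$, so that $N_{j-1}=F(N_j)$. Subdivide $Q$ successively into squares of sides $\ell_{j+1}=\ell_j/N_j$, and put $\theta=\ell_{k+1}$.

Since $N_j\le N_{j-1}^2$, we have

$$\ell_jN_j\le\ell_{j-1}N_{j-1}\le\dots\le\ell_0N_0\le1.$$

Thus (9) is available at every level, and $\theta\le N^{-2}$. For each $\varepsilon\in(0,1/2)$ we have $F(x)\le x^{1/2+\varepsilon}$ for large $x$. Hence $\prod_jN_j\le C_\varepsilon N^{1/(1/2-\varepsilon)}$, which gives the lower bound on $\theta$.

Put $b_j=\ell_j^2/N_j=\ell_j\ell_{j+1}$. These numbers decrease to $b_k=N\theta^2\ge\delta$. If all squares of level $j+1$ have $T\le b_j$, then (9) gives $T\le\ell_j^2F(N_j)$ at level $j$. For $j\ge1$ this bound equals $b_{j-1}$. For $j=0$ it is at most 1. ∎

From now on, $L$ is the number of rotated copies of the patch $Q$ in a fixed covering of the sphere. Assign each normal to a copy containing it.

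Suppose each copy has a schedule with $T_0\le1$, and $L\delta\le2$. Give the copies the radii $1+k\delta/2$, for $0\le k<L$. Robots in different copies are radially separated by at least $\delta/2$. Within a copy, $\delta\le|W_{ij}|\le2$ and $\alpha\le0.15$, so Lemma 1 gives distance at least $\delta/2$. Therefore

$$T_0\le1\text{ in every copy of }Q\quad\Longrightarrow\quad\text{clearance}\ \ge\delta/2. \tag{10}$$

The radii used differ by a bounded multiple of the guaranteed clearance. If all normals are within the angle $\alpha_0=\arctan(\ell_0/2)$ of one direction, a single copy and a single radius suffice.

## 4 Phase Assignment

### 4.1 Phase Assignment, Version 1

Arbitrary normals may cluster near points or lines at many scales. At each scale we will extract the clusters near lines and gain a constant factor on the remainder. The gain comes from the following result.

**Coloring theorem (Alon, Krivelevich and Sudakov 1999).** There is an absolute constant $C$ with the following property. If a graph has maximum degree at most $d$, and every neighborhood spans at most $d^2/f$ edges, where $2\le f\le d^2$, then its chromatic number is at most $Cd/\ln f$.

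Given a rectangle $K$, we use *normalized* coordinates in which it is a unit square. A *thin strip* is the intersection of $K$ with a strip of normalized width $100N^{-1/2}$. It occupies at most a fraction $150N^{-1/2}$ of $K$.

**Lemma 6 (Interleaving).** There is an absolute constant $f$ such that the following holds for $N\ge(150f)^2$. Let $K\subset\{|a|\le1/2\}$ be a rectangle of area $s\ge N\delta$, divided into $N\times N$ cells. Let $X$ be a finite team in $K$, and let $\mu\ge|X|$. Suppose that:

1. every thin strip contains at most $\mu/f$ robots of $X$;
2. the part $X_c$ in each occupied cell satisfies $T_c(X_c)\le\lceil N^2|X_c|/\mu\rceil\,t$, for some base point $c$ in that cell.

Then $T_o(X)\le N^2(t+s)/100$ for every $o\in K$.

*Proof.* Cut the schedule of each $X_c$ into $\lceil N^2|X_c|/\mu\rceil$ *jobs* of length at most $t$. There are at most $2N^2$ jobs. Write $c_v$ for the base point of job $v$.

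Consider the jobs whose base points are within normalized distance $48N^{-1/2}$ of a given line. Their cells lie in one thin strip, so their number is at most

$$N^2/f+150N^{3/2}\le2N^2/f. \tag{11}$$

Put $b=s/N$. Form a graph on the pairs $(v,i)$, where $v$ is a job and $1\le i\le N$. Join distinct pairs $(v,i)$ and $(w,j)$ when

$$|(j-i)b+\Delta(o,c_v,c_w)|<4b.$$

A vertex has at most 8 neighbors belonging to any one job. Its degree is thus at most $d=16N^2$.

Suppose three mutually adjacent vertices belong to jobs $v,w,w'$. Summing the three signed expressions and using (3) gives $|\Delta(c_v,c_w,c_{w'})|<12b$. Since $g\ge1/2$, the normalized area of this triangle is less than $24/N$. So either $c_w$ is within $N^{-1/2}$ of $c_v$, or $c_{w'}$ is within $48N^{-1/2}$ of the line through $c_v$ and $c_w$.

For fixed $v$, (11) leaves at most $8N^4/f$ ordered pairs $(w,w')$. Each neighborhood therefore spans at most $\frac12\cdot64\cdot8N^4/f=d^2/f$ edges. The coloring theorem gives a proper coloring with $\chi\le16CN^2/\ln f$ colors. Fix $f$ large enough that $\chi\le N^2/800$.

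Let $r=\lfloor t/s\rfloor+1$. Cut each job into $rN$ possibly empty pieces of length at most $b$. Distribute them over $r$ rounds, with one piece for each vertex $(v,i)$ in each round. The pieces of one round and one color satisfy Lemma 3 with $y_{(v,i)}=ib$, so together they have $T_o\le4s$. Stacking these $\chi r$ groups gives

$$T_o(X)\le8\chi rs\le8\chi(t+s)\le N^2(t+s)/100.\qquad∎$$

The next lemma accumulates this gain across scales.

**Lemma 7.** Let $0<\kappa\le1/2$. Put $N=\lceil e^{C_1/\kappa}\rceil$ and $\gamma=1/\ln N$, where $C_1$ is a sufficiently large absolute constant. Consider a finite team in $Q$ with at most $D$ robots in any convex set of area at most $N\delta$. If a subteam $S$ has $m$ robots and its convex hull has area $A$, then for every $o$ in that hull,

$$T_o(S)\le4N^2A+\Phi(m,A),\qquad \Phi(m,A)=4N\delta\,D^\gamma m^{1-\gamma}\max(1,A/\delta)^{\kappa\gamma}.$$

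*Proof.* Choose $C_1$ so that, for every $\kappa\le1/2$,

$$N\ge\max\{(150f)^2,\ 300^6,\ (4f/\kappa)^3\},\qquad \gamma\le\kappa/7,\qquad \frac{f^\gamma}{1-\gamma}\le e^{\kappa/6}.$$

We use induction on $A$, which takes finitely many values. If $A\le N\delta$, then $m\le D$, and stacking single robots gives $T_o(S)\le4N\delta m\le\Phi(m,A)$.

Let $A>N\delta$. Enclose $S$ in the smallest rectangle $K$ having a side parallel to a diameter of $S$. Its area satisfies $A\le s\le2A$. It lies in $|a|\le3\ell_0<1/2$.

*Removing strips.* Start with $X=S$ and write $\mu=\max(|X|,\kappa m)$. Whenever a thin strip contains more than $\mu/f$ robots of $X$, remove those robots as a new part $S_i$ and update $\mu$. This produces at most $f/\kappa$ parts.

The hull of $S_i$ has area $A_i\le300N^{-1/2}A\le N^{-1/3}A$. We also have $\delta\le N^{-1/3}A$. Consequently,

$$\max(1,A_i/\delta)^{\kappa\gamma}\le e^{-\kappa/3}(A/\delta)^{\kappa\gamma}.$$

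Let $m_i=|S_i|$, and let $r_i$ be the size of $X$ just before $S_i$ is removed. Since $m_i>r_i/f$,

$$m_i^{1-\gamma}\le f^\gamma m_ir_i^{-\gamma}\le f^\gamma\int_{r_i-m_i}^{r_i}x^{-\gamma}\,dx.$$

From here on, $X$ and $\mu$ have their final values. Put $y=(|X|/m)^{1-\gamma}$. Summing over the parts gives

$$\sum_i\Phi(m_i,A_i)\le e^{-\kappa/6}(1-y)\,\Phi(m,A),\qquad \sum_i4N^2A_i\le N^2A. \tag{12}$$

*Interleaving the remainder.* In each occupied cell of $K$, take one point of $X_c$ as the base point $c$. Put $k_c=\lceil N^2|X_c|/\mu\rceil$. The cell has area $s/N^2<A$, so induction gives $T_c(X_c)\le k_ct$, where

$$t=4s+\Phi(\mu/N^2,A)=4s+e^2N^{-2}\,\Phi(\mu,A).$$

Here we used $N^{2\gamma}=e^2$. Lemma 6 now yields

$$T_o(X)\le N^2A+\Phi(\mu,A)/8. \tag{13}$$

*Combining the parts.* Apply induction to each $S_i$, and stack these parts with $X$. The extra length in Lemma 2 is at most $4A(f/\kappa+1)\le N^2A$. Together with (12) and (13), the terms proportional to $A$ total at most $3N^2A$.

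For the other terms, note that

$$(\mu/m)^{1-\gamma}\le y+\kappa^{1-\gamma}\le y+\kappa+\gamma.$$

Their sum, divided by $\Phi(m,A)$, is therefore at most

$$e^{-\kappa/6}(1-y)+\frac y8+\frac{\kappa+\gamma}8\le e^{-\kappa/6}+\frac\kappa7\le1.$$

This completes the induction. ∎

We can now prove the main result.

**Theorem 1 (Arbitrary Assigned Planes).** There are absolute constants $L$, $c>0$ and $\alpha_0>0$ with the following property. Let $0<\eta<1$, and let $n$ be sufficiently large in terms of $\eta$. For every assignment of $n$ normals,

$$d_L\le2LB,\qquad\text{and}\qquad B\ge n^{-1+\eta}\ \Longrightarrow\ d_L\ge n^{-1+c\eta^2}.$$

If all normals are within $\alpha_0$ of one direction, both statements hold with $L=1$.

*Proof.* The first statement is Proposition 1. For the second, take $\kappa=\eta/2$ and the corresponding $N,\gamma$ of Lemma 7. Set

$$\delta=n^{-1+\eta\gamma/4},\qquad D=4\pi n^{1-\eta}.$$

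Consider the robots assigned to one copy of $Q$. For large $n$ we have $N\delta\le B/2$. By (2), a convex set of area at most $N\delta$ then holds at most $4\pi/B\le D$ robots. So Lemma 7 applies. Since $\delta\ge1/n$,

$$\Phi(n,1)\le16\pi N\,\delta\,n^{1-\eta\gamma+\kappa\gamma}=16\pi N\,n^{-\eta\gamma/4}\longrightarrow0.$$

Use Proposition 2 with parameter $N'=4N^2+3$. The resulting side $\theta$ depends only on $\eta$. In each small square, apply Lemma 7 and move the base point to the center by (4). For large $n$ this gives

$$T\le4N^2\theta^2+\Phi(n,1)+2\theta^2\le N'\theta^2,$$

and also $\delta\le N'\theta^2$. Hence $T_0\le1$, and (10) gives clearance at least $\delta/2$. Finally, $\gamma$ is at least an absolute multiple of $\eta$. ∎

Thus, along any sequence of assignments, $nd_L$ grows at least like a positive power of $n$ if and only if $nB$ does.

For example, planes sharing an axis have their normals on a great circle, so $B\le6\pi/n$ and only a constant factor can be gained. On the other hand, take normals equally spaced on a fixed small circle. Any $m\ge3$ of them span an area of order at least $(m/n)^3$. Then $B$ has order at least $n^{-3/4}$, and a polynomial gain is available.

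### 4.2 Phase Assignment, Version 2

For well-spread normals, Proposition 2 alone gives an explicit exponent. We allow each robot a label in $\{1,\dots,h\}$, so that a few robots can have nearly equal normals. Version 2 is the case $h=1$.

**Theorem 2 (Known Resolution).** Let $\varepsilon>0$, let $\vartheta>0$ be sufficiently small in terms of $\varepsilon$, and let $1\le h\le\vartheta^{-1/4}$. There is a table assigning a lag and one of $L$ radii to every pair (normal, label), with the following property. Two robots stay at distance at least

$$\vartheta^{3/2+\varepsilon}/h$$

whenever their labels differ or their normals are at angle at least $\vartheta$. For normals within $\alpha_0$ of a given direction, one radius suffices.

*Proof.* Use Proposition 2 with $N=\lceil(2/\vartheta)^{1/2}\rceil$. Then $\theta\le\vartheta/2$ and $N\theta^2\ge\vartheta^{3/2+o(1)}$. The map from the chart to the sphere does not increase distances, so two normals in one small square are at angle less than $\vartheta$.

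Put $\delta=N\theta^2/(2h)$. Consider the infinite team $Q\times\{1,\dots,h\}$, exempting those pairs that have the same label and lie in the same small square. Within a small square, give label $l$ the lag $l(\delta+\theta^2)$, relative to the center. This is a schedule. Since $h\le N/2$, its length is at most $h(\delta+\theta^2)\le N\theta^2$.

Proposition 2 gives a schedule for the whole infinite team, and we use it as the table in each copy of $Q$. By (10), every non-exempt pair stays at least $\delta/2$ apart. ∎

For $n$ normals whose mutual angles are at least a constant times $n^{-1/2}$, the clearance is at least $n^{-3/4-o(1)}$.

**Corollary 1 (Random Planes).** Let the normals be independent samples from a fixed distribution with bounded density on the sphere. For every $\varepsilon>0$, we have $d_L\ge n^{-3/4-\varepsilon}$ with probability tending to 1. The same holds for $d_1$ if the distribution is supported within $\alpha_0$ of one direction.

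*Proof.* Put $\vartheta=n^{-1/2}$ and $h=\lceil\ln n\rceil$. The probability that some normal has $h$ others within angle $\vartheta$ is at most $nC^h/h!$, for a constant $C$ depending on the density. This tends to zero. Outside that event, greedy labeling gives different labels to any two normals within $\vartheta$. Apply Theorem 2. ∎

The geometry is essential to this corollary. If the terms $\Delta(0,a_i,a_j)$ were independent uniform angles, a union bound over discretized lags would limit the margin to $O(\ln n/n)$.

### 4.3 Phase Assignment, Version 3

For evenly spread planes, clearance of order $1/n$ corresponds to $\vartheta^2$. A table independent of $\vartheta$ cannot improve this exponent at all scales.

**Theorem 3 (Unknown Resolution).** Let $0<\beta<2$. Consider a table assigning a lag and one of finitely many radii in $[1,2]$ to every normal in a nonempty open set. It cannot guarantee, for all sufficiently small $\vartheta$, distance $\vartheta^\beta$ between robots whose normals are at angle at least $\vartheta$.

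*Proof.* Suppose that a table $(\rho(a),\zeta(a))$ does so, and center the chart in the open set. Choose $\lambda<1/2$ with $4\lambda^\beta>1$. Start with a small square of side $\ell$ centered at 0. Repeatedly replace each square by its four corner squares, scaled by $\lambda$. At level $k$ there are $4^k$ squares of side $s_k=\ell\lambda^k$.

Points in different children of a level-$k$ square represent normals at angle at least $(1-2\lambda)s_k/2$. If they have the same radius, Lemma 1 shows that their offset is at distance at least $3r_k$ from $2\pi\mathbb Z$, where

$$r_k=\tfrac16\big((1-2\lambda)s_k/2\big)^\beta.$$

Since $\beta<2$, we can take $\ell$ so small that $r_0<1$ and $s_k^2<r_k-r_{k+1}$ for all $k$.

Take one copy of $\mathbb R/2\pi\mathbb Z$ for each radius. For a level-$k$ square $Z$ with center $o$, and each $a\in Z$, mark the point $\zeta(a)+\Delta(0,o,a)$ on the circle of $\rho(a)$. Let $E(Z)$ be the open $r_k$-neighborhood of these marks.

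By (4), marks on the same circle that come from different children are at least $3r_k-s_k^2>2r_k$ apart. Their $r_k$-neighborhoods are therefore disjoint.

Now let $Z'$ be a child with center $o'$. By (3), replacing $o$ by $o'$ moves its marks by a common rotation and by the errors $\Delta(o,o',a)$, which are at most $s_k^2$ in absolute value. As $r_{k+1}+s_k^2<r_k$, the set $E(Z)$ contains disjoint rotated copies of the four sets $E(Z')$.

By iteration, the set belonging to the initial square has measure at least $2r_k4^k$ for every $k$. This tends to infinity, whereas the circles have finite total length. ∎

### 4.4 Communication and Scalability

With the table of Theorem 2 and $h=1$, robots need a common clock and target frame, but do not exchange their planes. A robot can join or leave without changing any other reference trajectory, provided the normals remain $\vartheta$ apart. With labels, coordination is needed only among robots whose normals are within $\vartheta$. The assignment of Theorem 1, in contrast, uses all the normals.

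Each robot can track its reference (1) through the cylindrical feedback linearization of Franchi et al. (2016). Once all position errors are below a quarter of the clearance, at least half of the clearance is retained. The theorems do not cover the initial transient.

## 5 Conclusions

For encirclement at a common angular speed on a bounded number of radii, we have determined which plane assignments allow a steady-state clearance polynomially larger than that of a single circle. The only obstruction is concentration of the normals in a convex set of small area. Evenly spread and random planes admit clearance $n^{-3/4-o(1)}$. For evenly spread planes a table suffices, but it must depend on their angular resolution.

The following questions remain open:

- the optimal exponent for random planes, where the clearance lies between $n^{-3/4-o(1)}$ and the area bound $O(n^{-1/2})$;
- whether $c\eta^2$ in Theorem 1 can be replaced by $c\eta$;
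- whether one radius suffices for planes of arbitrary tilt, if the senses of rotation may be chosen;
- the design of a decentralized controller that reaches these formations without collisions.
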